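\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\top}
\newcommand{\ro}{\mathrm{ro}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Rollout Event-Based Control With a Kalman Filter: Worst-Case Loss to Periodic Control Under Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishida and Okano proved that their two rollout controllers with sparse, event-based actuation never perform worse than periodic control on linear plants with Gaussian noise. This paper determines how much of that guarantee survives when the noise is i.i.d.\ with the correct covariances but is not Gaussian. The controllers, including their Kalman filter, are left unchanged, and the periodic cost is unaffected. Fix any non-Gaussian law with finite variance. We construct plants, driven by independent sources with that law together with Gaussian ones, on which the rollout cost exceeds the periodic cost by an arbitrarily large factor. For the hard-constraint algorithm, 15 states, period 4, and horizon 8 suffice. For the regularized algorithm with $n$ states and period $p$, the factor is at most $(\sqrt{n+1}+\sqrt{p+1})^2$ under every noise law. Suitable plants and noise laws, with $p$ of the order of $n$, attain this bound up to an absolute constant.
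\end{abstract}

\section{Introduction}

A designer who replaces a periodic controller by an event-based one would like to know that the change cannot hurt. Since the comparison by \AA str\"om and Bernhardsson~\cite{AB}, several event-based schemes have been shown to do at least as well as periodic control. For sensor transmissions this property is called consistency, and it has been obtained with full and with partial state information~\cite{AK,ABa}.

For actuation, Antunes and Heemels~\cite{AH} obtained such a guarantee by rollout, under state feedback and zero-order hold. Nishida and Okano~\cite{NO} recently treated output feedback with inputs that vanish between actuations. They give one algorithm for a priced actuation rate and one for a constrained rate. Under Gaussian noise, both are no worse than periodic control, and both are strictly better under further conditions.

Negative results are also known. Particular level-triggering rules can lose to periodic control for integrators driven by Brownian motion~\cite{MALA,MA}. Event triggering cannot improve the optimal periodic $\ell_2$ gain while transmitting less often~\cite{AHe}. These results do not address the dependence of a guarantee on the noise law.

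That dependence matters because periodic linear quadratic (LQ) control has the same cost under all noise laws with given covariances. The algorithms of~\cite{NO} are also computed from the covariances alone. One might therefore expect their guarantee to extend to other laws, at least up to a constant factor. The possible obstruction is classical: outside the Gaussian case, a linear prediction error may still be predictable nonlinearly~\cite{KLR,Ros}. We show that the choice of actuation times can amplify this effect without limit. The result is in the spirit of Doyle's example for LQG margins~\cite{Doyle}, but here the plant model and all second moments are exact. We know of no earlier bound on this loss.

\subsubsection*{Contributions}
All results concern the algorithms of~\cite{NO} run with their Kalman filter, and compare them with periodic control of the prescribed period $p$.
\begin{enumerate}
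\item For the regularized algorithm, we prove that the cost ratio is at most $(\sqrt{n+1}+\sqrt{p+1})^2$ for all i.i.d.\ noise laws and all horizons (Theorem~\ref{thm:upper}). A family with $p$ of the order of $n$ attains this order (Theorem~\ref{thm:lower}).
\item We show that the ratio is unbounded over plants as soon as the process noise may contain sources with any one non-Gaussian law (Theorem~\ref{thm:lower}).
\item For the hard-constraint algorithm, we show that the same holds with $n=15$, $p=4$, and horizon $8$ (Theorem~\ref{thm:hard}). Thus this algorithm admits no bound of the type in 1).
\end{enumerate}
Our examples satisfy every hypothesis of~\cite{NO} except Gaussianity.

\subsubsection*{Organization}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:plants} constructs two families of plants, which are analyzed in Sections~\ref{sec:lower} and~\ref{sec:hard}. Section~\ref{sec:example} gives a small example, and Section~\ref{sec:conclusion} concludes. A lemma on noise laws is proved in the Appendix.

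\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm or the cardinality, $|x|_H^2=x^\T Hx$, and $t_+=\max\{t,0\}$. The indicator of an event is $\I\{\cdot\}$.

\section{Problem Formulation}\label{sec:problem}

Consider the plant
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n .
\]
The sequences $\{w_k\}$ and $\{v_k\}$ are i.i.d.\ with zero means and covariances $\Omega_w,\Omega_v\succ0$. Their laws are otherwise arbitrary. The initial state is zero-mean Gaussian, and $x_0$, $\{w_k\}$, $\{v_k\}$ are independent. A trigger $\delta_k\in\{0,1\}$ forces $u_k=0$ when $\delta_k=0$. The control cost is
\[
J_c=\limsup_{T\to\infty}\frac1T\,\E\sum_{k<T}\bigl(|x_k|_Q^2+|u_k|_R^2\bigr).
\]
The regularized cost $J$ has the additional summand $\theta\delta_k$, where $\theta>0$. Fix a period $p$ and a horizon $h$. An \emph{instance} consists of all these data, subject to the following conditions from~\cite{NO}.

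\begin{assumption}\label{as}
The pair $(A,B)$ is controllable, $(A,C)$ is observable, $Q,R\succ0$, and $p$ divides $h$. Distinct eigenvalues of $A$ have distinct $p$th powers. The covariance of $x_0$ is the stationary prior covariance of the Kalman filter.
\end{assumption}

Let $\hat x_k$ be the output of the stationary Kalman filter. It is the best linear estimate of $x_k$. The error $e_k=x_k-\hat x_k$ does not depend on the inputs and has a constant covariance $\Sigma\succ0$.

Periodic control is the optimal LQG controller with inputs at times $0,p,2p,\dots$. It is linear, so its costs $J_c^\per$ and $J^\per=J_c^\per+\theta/p$ depend on the noise only through the covariances. Let $x^\T\tilde Px$ be the optimal noise-free total cost from $x$ with these actuation times.

The rollout algorithms divide time into windows of length $h$. A \emph{schedule} is a set $m\subseteq\{0,\dots,h-1\}$ of actuation slots. Its \emph{plan} is $m\cup\{h,h+p,h+2p,\dots\}$. Starting from $P^m_h=\tilde P$, define
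\begin{gather*}
H^m_t=R+B^\T P^m_{t+1}B,\qquad F^m_t=-\I\{t\in m\}(H_t^m)^{-1}B^\T P^m_{t+1}A,\\
M^m_t=(F^m_t)^\T H^m_tF^m_t,\qquad P^m_t=Q+A^\T P^m_{t+1}A-M^m_t,
\end{gather*}
and the \emph{lookahead cost}
\begin{equation}\label{eq:W}
W_m(\chi)=\chi^\T P_0^m\chi+\beta_m,\qquad
\beta_m=\tr(P^m_0\Sigma)+\sum_{t<h}\tr\bigl(P^m_{t+1}\Omega_w+M_t^m\Sigma\bigr).
\end{equation}
Under Gaussian noise, $W_m(\chi)$ is the least expected value of $\sum_{t<h}(|x_t|_Q^2+|u_t|_R^2)+|x_h|^2_{\tilde P}$ given $\hat x_0=\chi$, over inputs supported on $m$. In particular, $P_0^m$ and $\beta_m$ do not increase when slots are added. The periodic schedule satisfies~\cite[Lemma~4 and proof of Th.~2]{NO}
\begin{equation}\label{eq:per}
P_0^\per=\tilde P,\qquad \beta_\per=\tr(\tilde P\Sigma)+hJ_c^\per .
\end{equation}

Let $\chi$ be the estimate at the start of a window. \emph{Algorithm~1} selects the schedule $\iota$ that minimizes $W_m(\chi)+\theta|m|$. \emph{Algorithm~2} minimizes $W_m(\chi)$ subject to $|m|=h/p$. Ties are broken in a fixed order, with the periodic schedule first. In slot $t$, both apply $F^\iota_t$ to the current estimate. We write $J^\ro$ and $J_c^\ro$ for the resulting costs.

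For Gaussian noise, Algorithm~1 satisfies $J^\ro\le J^\per$ and Algorithm~2 satisfies $J_c^\ro\le J_c^\per$~\cite[Th.~2, Cor.~1]{NO}. We ask how large these two \emph{cost ratios} can be for other laws.

\begin{definition}
Let $\nu$ be a law on $\mathbb R$ with mean $0$ and variance $1$. An instance has \emph{$\nu$-noise} if $v_k$ is Gaussian and $w_k$ is a linear function of finitely many independent scalar sources, each with law $\nu$ or $\mathcal N(0,1)$.
\end{definition}

\begin{remark}
If the state is measured exactly, then $W_m$ is the true conditional cost of schedule $m$ under every noise law, and the argument of~\cite[Th.~2]{NO} still applies. The loss studied here is specific to output feedback.
\end{remark}

\section{A Distribution-Free Performance Guarantee}\label{sec:upper}

\begin{theorem}\label{thm:upper}
On every instance, Algorithm~1 satisfies
\[
J^\ro\le\bigl(\sqrt{n+1}+\sqrt{p+1}\bigr)^2J^\per .
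\]
\end{theorem}

\begin{proof}
Let $f=\{0,\dots,h-1\}$ be the full schedule. We compare the rollout with the linear controller that uses $f$ in every window.

In a window with schedule $m$, stack the vectors $(H^f_t)^{1/2}(u_t-F^f_t\hat x_t)$ into $\bar u$. By linearity,
\[
\bar u=\Phi_m\chi+\Gamma_me+\Xi_m\zeta
\]
for fixed matrices $\Phi_m,\Gamma_m,\Xi_m$. Here $(\chi,e)$ are the estimate and the error at the start of the window. The vector $\zeta$ collects the later noise in the window and is independent of $(\chi,e)$. Under Gaussian noise, completion of squares gives $W_m(\chi)-W_f(\chi)=\E[|\bar u|^2\mid\chi]$. Hence
\begin{equation}\label{eq:id}
|\Phi_m\chi|^2=\chi^\T(P_0^m-P_0^f)\chi,\qquad
\tr(\Gamma_m\Sigma\Gamma_m^\T)+\E|\Xi_m\zeta|^2=\beta_m-\beta_f .
\end{equation}
These identities involve only second moments, so they hold for every law.

Comparing the selected schedule $\iota$ with $f$ gives
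\begin{equation}\label{eq:a}
|\Phi_\iota\chi|^2+\theta|\iota|\le\theta h .
\end{equation}
Next compare $\iota$ with its union with the periodic schedule. By monotonicity, $\beta_\iota\le\beta_\per+\theta h/p$. The terminal cost alone gives $\beta_f\ge\tr(\tilde P\Sigma)$, so \eqref{eq:per} yields $\beta_\iota-\beta_f\le hJ^\per$. Moreover, $|\Gamma_me|^2\le\tr(\Gamma_m\Sigma\Gamma_m^\T)\,e^\T\Sigma^{-1}e$. Conditioning on $(\chi,e)$ and using \eqref{eq:id}, we obtain
\begin{equation}\label{eq:b}
\E|\Gamma_\iota e+\Xi_\iota\zeta|^2\le hJ^\per\,\E[1+e^\T\Sigma^{-1}e]=(n+1)hJ^\per .
\end{equation}

Let $(x^f,u^f)$ be the trajectory of the comparison controller under the same noise. Its control cost may be computed for Gaussian noise. In that case $W_f\le W_\per$ and \eqref{eq:per} telescope over the windows, and show that this cost is at most $J_c^\per$.

The difference $d=x-x^f=\hat x-\hat x^f$ starts at zero and obeys the noise-free dynamics with input $u-u^f$. In each window, completion of squares gives
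\[
\sum_{t<h}\bigl(|d_t|_Q^2+|u_t-u_t^f|_R^2\bigr)+d_h^\T\tilde Pd_h=d_0^\T P_0^fd_0+|\bar u|^2 .
\]
Since $P_0^f\preceq\tilde P$, the cost of $(d,u-u^f)$ over the first $L$ windows is at most the sum of $|\bar u|^2$ over them. Minkowski's inequality, \eqref{eq:a}, and \eqref{eq:b} now give
\[
\sqrt{J^\ro}\le\sqrt{J_c^\per}+\sqrt\theta+\sqrt{(n+1)J^\per}.
\]
By the Cauchy--Schwarz inequality, the first two terms sum to at most $\sqrt{(p+1)(J_c^\per+\theta/p)}$.
\end{proof}

\section{Construction of the Plants}\label{sec:plants}

\subsection{Uncorrelated but Dependent Noise}

A \emph{pair} is a zero-mean random vector $(U,V)$ with identity covariance such that $|U|$ has no atoms. For i.i.d.\ copies $(U_i,V_i)_{i\le N}$, put
\[
\Psi_N=\E V_{i^*}^2,\qquad i^*=\arg\max_{i\le N}|U_i| .
\]
Our controllers will see $U$ before they see $V$, and the Kalman filter will infer nothing about $V$ from it. The next lemma shows how misleading this can be. It is a variant of the classical regression characterizations of the normal law~\cite{KLR}.

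\begin{lemma}\label{lem:noise}
Let $\nu$ be non-Gaussian with mean $0$ and variance $1$. In (a) and (b), $U$ and $V$ are linear forms in independent variables with laws $\nu$ and $\mathcal N(0,1)$.
\begin{enumerate}
\item[(a)] There are a pair, using two variables of law $\nu$, and $\eta\in(0,1)$ such that $\tau=V+\eta U$ is unbounded above and $\kappa:=-\E[\tau\,\I\{U>0\}]>0$.
\item[(b)] For every $K$ there are a pair and an odd $N\ge3$ with $\Psi_N>K$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Two Ideal Plants}

Fix an even $c\ge2$, and set
\[
p=3c/2+1,\qquad h=2p=3c+2,\qquad \mathcal J=\{c+1,\dots,2c+1\}.
\]
Then $p\in\mathcal J$. For $j\in\mathcal J$, the distances between consecutive slots in the plan of $\{0,j\}$ all belong to $\mathcal J$.

A \emph{line} with feed $\phi_k$, tap set $\mathcal K\subseteq\{0,\dots,2c\}$, and weight $\lambda$ is the system
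\[
z^{(0)}_{k+1}=\phi_k,\qquad z^{(i+1)}_{k+1}=z^{(i)}_k-\I\{i\in\mathcal K\}u^{(i)}_k,\qquad 0\le i\le2c .
\]
Each tap has its own scalar input. The \emph{exit state} $z^{(2c+1)}$ has weight $\lambda$ in $Q$. Unless stated otherwise, all other states and all inputs have weight $1$, and $Q$ and $R$ are diagonal.

We call a value traveling along a line a \emph{token}, and its position $i$ its \emph{age}. A slot \emph{reaches} a token if the token's age at that time lies in $\mathcal K$. A token that is never reached arrives at the exit unchanged.

Let $(U_k,V_k)$ be i.i.d.\ copies of a pair, and let $\gamma_k$ be independent $\mathcal N(0,1)$ variables. The pair $(U_k,V_k)$ is part of $w_{k-1}$, and two states hold it at time $k$. Let $\Lambda\ge1$. Both plants contain a \emph{guard line} with feed $\gamma_k$, all taps, and weight $\Lambda^3$.

\emph{Plant I} has a shift register holding $V_{k-1},\dots,V_{k-c}$ and two more lines. Line $a$ has feed $V_{k-c}$, all taps except $c$, and weight $\Lambda^2$. Line $r$ has feed $U_k$, the single tap $2c$, and weight $\Lambda$. We set $\theta=8\Lambda^2$. The order is $n=7c+8$. At time $t$, the token $V_{t-2c-1}$ is at the missing tap of line $a$, and $U_{t-2c-1}$ is at the tap of line $r$.

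\emph{Plant II} has $c=2$, so $p=4$ and $h=8$. It uses the pair of Lemma~\ref{lem:noise}(a). Line $a$ has feed $\tau_k=V_k+\eta U_k$, all taps, and weight $\Lambda^3$. Tap $2$ of this line also drives a slow state
\[
s_{k+1}=\rho s_k+u_k^{(2)},\qquad \rho\in[1/2,1),
\]
which has weight $1-\rho^2$. The order is $n=15$. At time $t$, the token $\tau_{t-3}$ has age $2$.

The state holding $V_k$ and the shift register are \emph{hidden}. All other states are \emph{visible}. In these \emph{ideal} plants, visible states are measured exactly and hidden states are not measured. The linear estimation error $e_k^0$ is then the hidden part of the state. The ideal gains and lookahead costs are given by the formulas of Section~\ref{sec:problem}, with $\Sigma$ the covariance of $e_k^0$.

\subsection{Perturbation to Admissible Instances}

Given $\eps>0$, add independent $\mathcal N(0,\eps)$ noise to each state equation, and append the columns $\eps I$ to $B$. Set $C=I$. Let the measurement noise be Gaussian with independent components, of variance $\eps$ on visible states and $1/\eps$ on hidden states. The eigenvalues of $A$ are $0$ and, in Plant~II, $\rho$. With the stationary initial covariance, Assumption~\ref{as} holds.

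Below, constants in $O(\cdot)$ do not depend on $\Lambda$ or $\eps$.

\begin{lemma}\label{lem:pert}
Let $\eps\to0$ with the other parameters fixed.
\begin{enumerate}
\item[(a)] $e_k-e_k^0\to0$ in mean square, uniformly in $k>c$. The gains and the coefficients of $W_m$ converge to the ideal ones, with zero gains for the appended inputs.
\item[(b)] In Plant I, $\limsup hJ^\per\le18\Lambda^2+O(\Lambda)$. In Plant II, $\limsup J_c^\per\le K_0$ for an absolute constant $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The error does not depend on the inputs, so take $u=0$. A visible state has error variance at most $\eps$. A hidden state equals some $V_{k-i}$ up to noise of variance $O(\eps)$. This variable is uncorrelated with all other noise terms, including $U_{k-i}$. It enters $y_0,\dots,y_k$ through at most $c+1$ measurements, each with noise variance $1/\eps$. Its best linear estimate therefore has variance at most $(c+1)\eps$. This proves the first claim and the convergence of $\Sigma$. The rest follows from \eqref{eq:W} and the continuity of the stabilizing Riccati solution, since $A$ is stable and $Q,R\succ0$.

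(b) At each periodic slot, let every tap subtract the measured value of its state. This policy is linear, so its control cost is at least $J_c^\per$. Its cost converges to that in the ideal plant, where a token is removed by the first slot that reaches it. Since $p\in\mathcal J$, every token in a line with all taps is reached.

In Plant I, exactly one token of line $a$ per period is not reached. A window therefore costs $2\theta+2\Lambda^2+O(\Lambda)$. In Plant II, the inputs to $s$ are independent copies of $\tau$. Hence $(1-\rho^2)\E s_k^2\le\E\tau^2\le2$ in steady state, and all other terms are bounded.
\end{proof}

Both lower bounds start from the supposition that the cost ratio is at most some $K$ for all $\Lambda$ and $\eps$. By Lemma~\ref{lem:pert}(b), this implies
\begin{equation}\label{eq:H}
\limsup_{\eps\to0}J_c^\ro=O(\Lambda^2).
\end{equation}

Choose one of the windows $3,\dots,L$ uniformly and independently of the noise, and shift time so that it starts at $0$. We take upper limits as $L\to\infty$, then $\eps\to0$, then $\Lambda\to\infty$. A random variable is \emph{negligible} if it tends to zero in probability in this iterated limit. An event holds \emph{with high probability} (w.h.p.) if the indicator of its complement is negligible.

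Under \eqref{eq:H} and for fixed $\Lambda$, the states and inputs at times $-3h,\dots,h$ have bounded second moments in the first two limits. By Lemma~\ref{lem:pert}(a), the following hold at times $-2h,\dots,h$:
\begin{itemize}
\item the states obey the ideal equations, with the ideal gains of the selected schedules;
\item $\hat x_t$ is the visible part of $x_t$;
\item $W_m(\hat x_0)$ is the ideal lookahead cost, for each $m$.
\end{itemize}
The errors in these statements vanish in probability already as $\eps\to0$. They thus remain negligible when multiplied by any function of $\Lambda$, and we compute with the ideal plants from now on.

\begin{lemma}\label{lem:guard}
In either plant and for either algorithm, \eqref{eq:H} implies that w.h.p.\ either $|\iota|\ge3$, or $\iota=\{0,j\}$ with $j\in\mathcal J$.
\end{lemma}

\begin{proof}
The guard line is decoupled from the rest of the plant, and each of its tokens is a separate scalar LQ problem. An actuation multiplies a token by $1/(1+P)$, where $P$ is its Riccati coefficient at the next age. If a later slot of the plan reaches the token, then $P\le2c+1$, because the token could be removed there.

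The token of age $2c$ at time $0$ entered the line during the previous window, and the plan of that window contained time $0$. It therefore retains at least the fraction $(2c+2)^{-2c}$ of its Gaussian initial value. If $0\notin\iota$, this remainder arrives at the exit. If $\iota$ omits $2c+1$ consecutive slots, an entire Gaussian token arrives at the exit by time $h$.

By \eqref{eq:H}, the exit state has mean square $O(1/\Lambda)$, so it is negligible. The finitely many Gaussian values involved have a fixed law without atoms. Hence, w.h.p., neither case occurs. Then $0\in\iota$ and $|\iota|\ge2$. If $\iota=\{0,j\}$, then $j-1\le2c$ and $h-1-j\le2c$, which means $j\in\mathcal J$.
\end{proof}

\section{Lower Bounds for the Regularized Algorithm}\label{sec:lower}

In Plant I, the algorithm chooses its second slot so as to remove the largest available token of line $r$. This small gain lets the associated token of line $a$ escape. The algorithm charges that token at its unconditional variance.

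\begin{lemma}\label{lem:I}
Fix a pair and an odd $N\ge3$, and let $c=N-1$. If Algorithm~1 satisfies $J^\ro\le KJ^\per$ on Plant~I for all $\Lambda$ and $\eps$, then $K\ge\Psi_N/24$.
\end{lemma}

\begin{proof}
All tokens of the ideal plant are decoupled, and an actuation multiplies a token by a factor in $[0,1]$. Thus $\chi=\hat x_0$ is bounded by finitely many noise values, up to a negligible term. W.h.p., $1+|\chi|^2\le\Lambda^{1/2}$.

Let $\bar W_m\ge0$ be $W_m$ without the cost of the exit states at time $0$, which is the same for all $m$. The lookahead contains the tokens present at time $0$ and those generated up to time $h$. It assigns to a visible token its square as second moment, and to a hidden or future token the second moment $1$. A token reached by the plan costs $O(1)$ times its second moment. Any other token costs $\lambda+O(1)$ times its second moment, where $\lambda$ is the weight of its line.

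Take $m=\{0,j\}$ with $j\in\mathcal J$. All guard tokens are reached. In line $a$, the tokens not reached are those of age $c$ at a slot of the plan. Only the slots $0,j,h,h+p$ concern tokens generated by time $h$. The first of these four tokens is visible, and the other three have second moment $1$. In line $r$, slot $j$ reaches the visible token $U_{j-2c-1}$. Hence, w.h.p.,
\begin{equation}\label{eq:WI}
\bar W_{\{0,j\}}(\chi)=\Lambda^2\bigl((a_0^{(c)})^2+3\bigr)+\Lambda\bigl(D-U_{j-2c-1}^2\bigr)+O(\Lambda^{1/2}),
\end{equation}
where $a^{(i)}$ denotes the states of line $a$, and $D=O(\Lambda^{1/2})$ does not depend on $j$.

The event $\mathcal E=\{|V_{-2c-1}|\le2\}$ has probability at least $3/4$. On $\mathcal E$ we have $|a_0^{(c)}|\le2$, so \eqref{eq:WI} is at most $7\Lambda^2+o(\Lambda^2)<\theta$. Thus $\{0,j\}$ beats every schedule with three or more slots. By Lemma~\ref{lem:guard}, w.h.p.\ on $\mathcal E$ we have $\iota=\{0,j\}$ with $j\in\mathcal J$.

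As $j$ ranges over $\mathcal J$, the index $j-2c-1$ ranges over the $N$ values $-c,\dots,0$. Let $i^*$ maximize $|U_i|$ among them. The two largest values of $U_i^2$ differ by more than $\Lambda^{-1/4}$ w.h.p., so \eqref{eq:WI} forces $j-2c-1=i^*$.

The token $V_{i^*}$ has ages $0,\dots,2c$ at times $j-c,\dots,j+c$, all of which lie in $[1,h-1]$. The only actuation in this interval finds it at the missing tap. Therefore
\[
\sum_{t=1}^h\bigl(a_t^{(2c+1)}\bigr)^2\ge V_{i^*}^2\,\I\{\mathcal E\}
\]
up to a negligible term. The right side has a fixed law. Its mean is at least $3\Psi_N/4$, because $\mathcal E$ is independent of $(U_i,V_i)_{-c\le i\le0}$. Fatou's lemma and Lemma~\ref{lem:pert}(b) give $3\Psi_N/4\le18K$.
\end{proof}

\begin{theorem}\label{thm:lower}
For Algorithm~1, the following hold with $C=I$ and $h=2p$.
\begin{enumerate}
\item[(a)] For every non-Gaussian $\nu$ with mean $0$ and variance $1$, and every $K$, some instance with $\nu$-noise has $J^\ro>KJ^\per$.
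\item[(b)] For every odd $N\ge3$, some instance with $n=7N+1$ and $p=(3N-1)/2$ has $J^\ro>(N/40)J^\per$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:noise}(b) and~\ref{lem:I}. For (b), take independent random signs $\sigma_1,\sigma_2$, a Bernoulli variable $b$ of mean $1/N$, and $Y$ uniform on $(0,1)$. Let $V=\sigma_1\sqrt N\,b$, and let $U$ be $\sigma_2(b+Y)$ scaled to unit variance. This is a pair. If one of $N$ copies has $b=1$, then so does the copy with the largest $|U|$. Hence $\Psi_N\ge(1-e^{-1})N>24N/40$, and Lemma~\ref{lem:I} applies.
\end{proof}

In (b), the bound of Theorem~\ref{thm:upper} is at most $2(n+p+2)\le19N$. Thus the worst ratio over instances with $n+p\le M$ is $\Theta(M)$.

\section{Unbounded Loss With a Hard Constraint}\label{sec:hard}

Algorithm~1 can buy extra actuations, which is what limits its loss. Algorithm~2 cannot. In Plant II, it selects slot $3$ whenever the linear prediction $\eta U_0$ of $\tau_0$ promises to reduce $|s|$. By Lemma~\ref{lem:noise}(a), the true mean effect has the opposite sign, and the slow state accumulates it.

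\begin{theorem}\label{thm:hard}
For every non-Gaussian $\nu$ with mean $0$ and variance $1$, and every $K$, there is an instance with $\nu$-noise, $n=15$, $p=4$, $h=8$, and $C=I$ on which Algorithm~2 has $J_c^\ro>KJ_c^\per$. Only two of its noise sources have law $\nu$.
\end{theorem}

\begin{proof}
Suppose that $J_c^\ro\le KJ_c^\per$ on Plant II for all $\rho,\Lambda,\eps$. Then $\limsup_{\eps\to0}J_c^\ro\le KK_0$. Fix $\rho$. The states are bounded in probability in the iterated limit, and the exit states are negligible. By Lemma~\ref{lem:guard}, w.h.p.\ the current window uses $\{0,j\}$ and the previous one uses $\{0,j'\}$, with $j,j'\in\{3,4,5\}$. The constants $K_1,K_2,K_3,M,\kappa_1$ below do not depend on $\rho$.

\emph{Step 1: Lookahead costs.}
Define $\bar W_m$ as in Lemma~\ref{lem:I}. As $\Lambda\to\infty$, the ideal $\bar W_{\{0,j\}}$ increases to the optimal value $W^\infty_j$ under the constraint that the exit states vanish at all positive times.

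To see this, note that the constraint is feasible, because every token is reached. The inputs supported on the plan and adapted to the available information form a Hilbert space. The remaining cost is convex and continuous, and it dominates the squared norm of the input. Hence the minimizers have a weak limit point, which is feasible, and weak lower semicontinuity proves the claim. The functions are quadratic polynomials in $\chi$, so the convergence is uniform on bounded sets.

Consecutive slots of the plan are at least $3$ apart. A token of age $2$ at a slot is therefore reached by no other slot. The constraint forces
\[
u_0^{(2)}=a_0^{(2)},\qquad u^{(2)}_j=\tau_{j-3},\qquad u^{(2)}_8=\tau_5,
\]
and all other $u_t^{(2)}$ vanish. The cost of the slow state is
\[
(1-\rho^2)\sum_{t\ge0}s_t^2=s_0^2+2s_0\sum_t\rho^{t+1}u_t^{(2)}+\sum_{t,t'}\rho^{|t-t'|}u^{(2)}_tu^{(2)}_{t'} .
\]
In the lookahead, $\tau_0$ has mean $\eta U_0$ and later tokens have mean zero. Tokens of age at least $2$ at time $0$ are removed at slot $0$ for every $j$. Each remaining token costs at most a constant times its second moment. Thus
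\begin{equation}\label{eq:WII}
W_j^\infty=q+2\rho^4\eta\,s_0U_0\,\I\{j=3\}+q_j,\qquad |q_j|\le K_1(1+|\xi|^2).
\end{equation}
Here $q$ does not depend on $j$, and $\xi$ consists of $U_0$, $a_0^{(0)},a_0^{(1)},a_0^{(2)}$, and the guard tokens of ages $0$ and $1$.

\emph{Step 2: A stationary limit.}
Let $Z=(U_k,V_k,\gamma_k)_{-3\le k\le2}$. W.h.p.\ there is no actuation at times $-2$ and $-1$. So, up to a negligible term,
\[
\xi=(U_0,\tau_{-1},\tau_{-2},\tau_{-3},\gamma_{-1},\gamma_{-2}).
\]
The tokens $\tau_{-3}$ and $\tau_{j-3}$ meet only the slots $0$ and $j$, respectively, and their exit values are negligible. Hence, again up to a negligible term,
\begin{equation}\label{eq:rec}
s_8=\rho^8s_0+\Delta,\qquad\Delta=\rho^7\tau_{-3}+\rho^{7-j}\tau_{j-3}.
\end{equation}
The same formula for the previous window expresses $s_0$ through $s_{-8}$, $j'$, and $\tau_k$ with $k\le-6$. These are jointly independent of $Z$. Also, $(\tau_1,\tau_2)$ is independent of $(s_0,j)$.

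Choose a sequence of triples $(L,\eps,\Lambda)$ along the iterated limit. By tightness, we may assume that $(s_0,s_8,j,Z)$ converges in law to some $(S,S',j,Z)$. The limit has the following properties.
\begin{itemize}
\item $S$ and $S'$ have the same law, because the window is chosen uniformly.
\item $S'=\rho^8S+\Delta$. Moreover, $S$ is independent of $Z$, and $(\tau_1,\tau_2)$ is independent of $(S,j)$.
\item $(1-\rho^2)\E S^2\le K_2$, by the cost bound and Fatou's lemma.
\item Almost surely, if $|SU_0|>K_3(1+|Z|^2)$, then $j=3$ exactly when $SU_0<0$.
\end{itemize}
For the last property, take $K_3$ large. By \eqref{eq:WII} and $\rho\ge1/2$, the implication holds w.h.p.\ before the limit. It fails on an open set, so it also holds in the limit.

\emph{Step 3: Outward drift.}
By the independence relations, $\E[\Delta\mid S]=\rho^4\,\E[\tau_0\I\{j=3\}\mid S]$. Since $\E\tau_0=0$, every $s\ne0$ satisfies $\sgn(s)\,\E[\tau_0\I\{sU_0<0\}]=\kappa$. Therefore
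\[
\sgn(s)\,\E[\Delta\mid S=s]\ge\rho^4\Bigl(\kappa-\E\bigl[|\tau_0|\,\I\{|sU_0|\le K_3(1+|Z|^2)\}\bigr]\Bigr).
\]
The last expectation tends to zero as $|s|\to\infty$. Choose $M$ so that the right side is at least $\kappa/32$ for $|s|>M$.

Let $\psi(s)=(|s|-M)_+$. For $|s|>M$, the inequality $\psi(S')\ge\sgn(s)S'-M$ gives
\[
\E[\psi(S')\mid S=s]-\psi(s)\ge\kappa/32-(1-\rho^8)|s| .
\]
For $|s|\le M$, the left side is at least
\[
\E\bigl(2^{-7}\tau_{-3}-2M-|\tau_0|-|\tau_1|-|\tau_2|\bigr)_+,
\]
which is positive because $\tau$ is unbounded above. Let $\kappa_1>0$ be the smaller of this number and $\kappa/32$. Since $\E\psi(S')=\E\psi(S)<\infty$, we obtain $(1-\rho^8)\E|S|\ge\kappa_1$. Finally, $1-\rho^8\le4(1-\rho^2)$, so
\[
K_2\ge(1-\rho^2)\E S^2\ge\frac{\kappa_1^2}{16(1-\rho^2)} .
\]
This is false for $\rho$ close to $1$.
\end{proof}

Theorems~\ref{thm:lower}(a) and~\ref{thm:hard}, together with~\cite[Th.~2, Cor.~1]{NO}, give a characterization.

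\begin{corollary}
Let $\nu$ have mean $0$ and variance $1$. For each of the two algorithms, the supremum of the cost ratio over all instances with $\nu$-noise is at most $1$ if $\nu$ is Gaussian, and is infinite otherwise.
\end{corollary}

\begin{remark}
Our instances have $\operatorname{rank}C=n$. When the ratio exceeds $1$, the algorithm must strictly prefer a nonperiodic schedule at some estimate. These two facts give the additional hypotheses of~\cite[Th.~3, Cor.~2]{NO}. On the same plant with Gaussian noise of the same covariance, the rollout is therefore strictly better than periodic control.
\end{remark}

\section{Illustrative Example}\label{sec:example}

The plants above have many inputs and widely separated weights. The guarantee can also fail on a small plant, and through the measurement noise alone. Let
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=C=Q=R=\Omega_w=I,\quad\Omega_v=3I,\quad h=p=1,\quad\theta=\tfrac18,
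\]
with Gaussian process noise. Write $X$ and $Y$ for the first components of $x_k$ and $y_k$.

Here $\tilde P=\operatorname{diag}(3/2,1)$, and an actuation applies $u_k=(0,-Y/8)^\T$. Thus $X\sim\mathcal N(0,1)$ and $J^\per=3$. The predicted saving from an actuation is $Y^2/32$, so Algorithm~1 skips it when $|Y|<2$. The true saving is $XY/4-Y^2/32$, and hence
\[
J^\ro=3+\E\bigl[(XY/4-Y^2/32-1/8)\,\I\{|Y|<2\}\bigr].
\]

Let $\varphi$ be the standard normal density. With a Gaussian sensor, $J^\ro=3-\varphi(1)/4\approx2.94$. Now let the first sensor be exact, except for symmetric outliers $\pm\sqrt{3/q}$ of total probability $q$. The covariances are unchanged. As $q\to0$,
\[
J^\ro\to3+\frac{3\,\Prob(|X|<2)-28\varphi(2)}{32}\approx3.04>J^\per .
\]

\section{Conclusion}\label{sec:conclusion}

For the rollout algorithms of~\cite{NO} with their Kalman filter, the guarantee over all plants does not extend to any non-Gaussian source law, even up to a constant factor. An actuation price limits the loss to a factor $O(n+p)$, which is attained with $p$ of the order of $n$. Under a hard constraint, the loss is unbounded at a fixed order, period, and horizon.

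Three questions remain open. We have not determined the dependence of the worst ratio on $n$ and $p$ separately. As in~\cite{NO}, the period is prescribed, and the loss may be smaller when it is optimized. Finally, our lower bounds do not cover controllers that use the true conditional distribution of the state.

\appendix[Proof of Lemma~\ref{lem:noise}]

Let $\xi_1,\xi_2\sim\nu$ and $g\sim\mathcal N(0,1)$ be independent, and put $X=(\xi_1-\xi_2)/\sqrt2$. Cram\'er's theorem~\cite{Cramer} states that if a sum of two independent variables is Gaussian, then so is each summand. Hence $X$ is symmetric, has variance $1$, and is not Gaussian.

\emph{Proof of (a).}
For $\sigma>0$, consider the pairs
\[
U=\frac{X+\sigma g}{\sqrt{1+\sigma^2}},\qquad V=\pm\frac{g-\sigma X}{\sqrt{1+\sigma^2}} .
\]
Then $\frac{d}{d\sigma}\E|U|=\pm\E[V\sgn U]/(1+\sigma^2)$. Suppose this vanishes for all $\sigma$. Letting $\sigma\to\infty$ shows that $\E|U|=\E|g|$ for all $\sigma$. The identity $\E|Y|=\frac2\pi\int_0^\infty(1-\E\cos tY)\,t^{-2}dt$ then gives
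\[
\int_0^\infty\frac{\E\cos tX-e^{-t^2/2}}{t^2}\,e^{-\sigma^2t^2/2}\,dt=0\qquad\text{for all }\sigma>0 .
\]
By uniqueness of the Laplace transform in the variable $t^2$, the variable $X$ is Gaussian, a contradiction.

We may therefore choose $\sigma$ and the sign so that $\E[V\I\{U>0\}]=\frac12\E[V\sgn U]<0$. For small $\eta>0$, the same inequality holds for $\tau=V+\eta U$. The coefficient of $g$ in $\tau$ is then nonzero, so $\tau$ is unbounded above.

\emph{Proof of (b).}
Suppose that $\Psi_N\le K$ for all pairs of the stated form and all odd $N\ge3$. Fix such a pair and $t\ge0$, and let $q=\Prob(|U|>t)$. We claim that
\begin{equation}\label{eq:tail}
\E[V^2\I\{|U|>t\}]\le K'q,\qquad K'=8K+4 .
\end{equation}
This is immediate if $q=0$ or $q\ge1/4$. Otherwise choose an odd $N\in[\frac1{2q},\frac1{2q}+2)$. Then $N\ge3$ and $(1-q)^{N-1}\ge1-(N-1)q\ge1/4$. Restricting to the event that exactly one $|U_i|$ exceeds $t$, we get
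\[
K\ge\Psi_N\ge N(1-q)^{N-1}\,\E[V^2\I\{|U|>t\}]\ge\frac{\E[V^2\I\{|U|>t\}]}{8q},
\]
which proves the claim.

First apply \eqref{eq:tail} to $U=(X+g)/\sqrt2$ and $V=(X-g)/\sqrt2$. Here $U^2\le2V^2+4g^2$. Jensen's inequality and $\E e^{g^2/4}=\sqrt2$ give $\E[g^2\mid|U|>t]\le4\log(\sqrt2/q)$. Therefore $t^2\le2K'+16\log(\sqrt2/q)$. So $U$ has sub-Gaussian tails, and $\ell(\lambda)=\log\E e^{\lambda X}$ is finite for all $\lambda$.

Next take $d$ independent copies $(X_i,g_i)$ and the pair
\[
U=\frac{1}{\sqrt{2d}}\sum_{i\le d}(X_i+g_i),\qquad V=\frac1{\sqrt{2d}}\sum_{i\le d}(X_i-g_i).
\]
Integrating \eqref{eq:tail} in $t$ gives $\E[V^2\cosh(\alpha U)]\le K'\,\E\cosh(\alpha U)$ for all $\alpha$. Since $(U,V)$ and $(-U,-V)$ have the same law, $\cosh$ may be replaced by $\exp$.

Take $\alpha=\lambda\sqrt{2d}$. Under the probability measure with density proportional to $e^{\alpha U}$, the variable $V$ has second moment at most $K'$ and mean $\sqrt{d/2}\,(\ell'(\lambda)-\lambda)$. Letting $d\to\infty$ gives $\ell'(\lambda)=\lambda$ for all $\lambda$. Thus $X$ is Gaussian, a contradiction. \hfill$\square$

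\begin{thebibliography}{99}
\bibitem{AB} K.~J. \AA str\"om and B.~Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2002.
\bibitem{AK} D.~J. Antunes and B.~A. Khashooei, ``Consistent dynamic event-triggered policies for linear quadratic control,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.
\bibitem{ABa} D.~J. Antunes and M.~H. Balaghi I., ``Consistent event-triggered control for discrete-time linear systems with partial state information,'' \emph{IEEE Control Syst. Lett.}, vol.~4, no.~1, 2020.
\bibitem{AH} D.~Antunes and W.~P. M.~H. Heemels, ``Rollout event-triggered control: Beyond periodic control performance,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, 2014.
\bibitem{NO} S.~Nishida and K.~Okano, ``Linear quadratic control with event-based control actions: Performance beyond periodic control,'' arXiv:2611.27416, 2026.
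\bibitem{MALA} D.~Meister, F.~Aurzada, M.~A. Lifshits, and F.~Allg\"ower, ``Time- versus event-triggered consensus of a single-integrator multi-agent system,'' arXiv:2303.11097, 2023.
\bibitem{MA} D.~Meister and F.~Allg\"ower, ``Performance implications of different $p$-norms in level-triggered sampling,'' arXiv:2309.03804, 2023.
\bibitem{AHe} D.~J. Antunes and J.~P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.
\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao, \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{Ros} M.~Rosenblatt, ``Prediction and non-Gaussian autoregressive stationary sequences,'' \emph{Ann. Appl. Probab.}, vol.~5, pp.~239--247, 1995.
\bibitem{Doyle} J.~C. Doyle, ``Guaranteed margins for LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~4, 1978.
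\bibitem{Cramer} H.~Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol.~41, pp.~405--414, 1936.
\end{thebibliography}
\end{document}
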